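# GANs with Markov Random Fields: Exact Subadditivity Constants for Every Family of Local Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional independence graph of the data is known, a Generative Adversarial Network (GAN) can use several local discriminators, each watching one window of variables. This is justified if the divergence is *subadditive*, meaning that the divergences on the windows control the joint divergence. For Bayesian networks the right windows are known. We study Markov Random Fields (MRFs), for every graph and every family of windows, with no bound on the potentials.

We determine all linear inequalities among the Kullback-Leibler (KL) divergences between marginals of two MRFs on a given graph. The best subadditivity constant is then given by an explicit linear program. For nearby distributions under any smooth $f$-divergence, and for Gaussian fields under Symmetric KL, it is given by an explicit semidefinite program. The two programs also give a sufficient and a necessary condition for Jensen-Shannon divergence. As a consequence, windows of size $k$ suffice exactly when $k$ exceeds the treewidth. Finally, we construct two almost mutually singular Ising models on the $L\times L$ grid whose marginals on every patch of side at most $0.99L$ are within $2^{-\Omega(L)}$ in total variation.

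## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generated distribution $Q$ to a target $P$ by minimizing a divergence $\delta$ that a discriminator estimates. Discrimination is hard in high dimension, so practitioners often give each of several discriminators a small set $S$ of variables, such as an image patch (Isola et al., 2017). We call these sets *windows*. For a family $\mathcal W$ of windows, the resulting objective is sound if

$$\delta(P,Q)\le\alpha\sum_{S\in\mathcal W}\delta(P_S,Q_S).\tag{1}$$

Ding, Daskalakis and Feizi (2021) proposed (1) as a design principle. They asked which variables each discriminator should see, and what is lost by localizing. On a Bayes-net, one window for each node together with its parents suffices for many divergences. On an MRF they take the maximal cliques as windows. The constants produced by their proofs then depend on the potentials, and can be arbitrarily large on a fixed graph.

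In this paper we ask: given only the graph of an MRF, which families of windows satisfy (1), and with what constant? Bags of a tree decomposition work, and one might expect them to be the whole answer. They are not, and the answer depends on the divergence. We prove the following.

- **KL divergence.** Data processing and one additivity identity generate every linear inequality among the marginal KL divergences of two MRFs. The best $\alpha$ is the reciprocal of the value of a linear program (Theorem 1).
- **Nearby distributions and Gaussians.** The best $\alpha$ is the reciprocal of the value of a semidefinite program, and Gaussian mean shifts are extremal (Theorem 2).
- **Hellinger and Jensen-Shannon.** These are subadditive if the linear program has positive value. They fail in the strongest sense if the semidefinite program has value zero (Theorem 3). For all these divergences, the smallest sufficient window size is exactly the treewidth plus one (Corollary 4).
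- **Binary images.** Patch discriminators can be exponentially insensitive even on nearest-neighbor Ising models (Theorem 5).

For Hellinger and Jensen-Shannon with arbitrary windows, we do not obtain a single condition that is both necessary and sufficient. Section 6 states the one implication that remains open.

## 2 Related Works

Daskalakis and Pan (2017) proved subadditivity of squared Hellinger distance on Bayes-nets. Ding et al. (2021) treated further divergences, introduced local subadditivity, and gave potential-free bounds on MRFs whose windows are built from breadth-first search frontiers. Birmpa and Hall (2026) proved an infimal version for interpolative divergences on Bayes-nets. These works show that particular windows suffice. Straszak and Vishnoi (2019) proved that maximum entropy distributions are polynomially stable in their moments when the marginal polytope has small facet coefficients. By Theorem 5, that conclusion fails for Ising models on the grid.

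The closest result to Theorem 1 is due to Ibinson, Linden and Winter (2007). Using secret sharing, they showed that monotonicity is the only constraint on the marginal relative entropies of *unrestricted* distributions. This is our case of a complete graph. Their distributions need not be Markov on a sparser graph, and we use a polymer model (Gruber and Kunz, 1971) instead. The identities that a graph imposes on entropy and KL divergence were studied by Yeung, Lee and Ye (2002) and Lang et al. (2024). The new part of Theorem 1 is that there are no other constraints. Shannon entropy, in contrast, satisfies inequalities beyond the basic ones (Zhang and Yeung, 1998).

Our semidefinite program is related to the orthogonal representations of Lovász (1979). The conditions in Theorem 3 parallel the hierarchy of classical, quantum and general correlations (Cabello, Severini and Winter, 2014), and two of our examples adapt standard configurations from that subject. Treewidth is also the threshold for local consistency in constraint satisfaction (Atserias, Bulatov and Dalmau, 2007). Theorem 5 uses a version of the parity encoding of Lechner, Hauke and Zoller (2015), and a second moment estimate for subset sums in the spirit of Impagliazzo and Naor (1996).

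## 3 Notation

Let $G=(V,E)$ be an undirected graph with $n\ge1$ nodes, and let $\mathcal W$ be a nonempty family of subsets of $V$. Two subsets of $V$ *touch* if they intersect or are joined by an edge. Otherwise they are *apart*. Let $\mathcal K$ be the family of nonempty connected subsets of $V$.

An *MRF on $G$* is a strictly positive distribution on a product of finite alphabets that factorizes over the cliques of $G$. The alphabets are arbitrary, but are shared by the two members of a pair $P,Q$. A *Gaussian MRF* has $X_v\in\mathbb R^d$, with $d$ arbitrary, and a positive definite precision matrix whose blocks vanish for distinct nonadjacent nodes.

We write $P_S$ for the marginal on $S$. The *$\delta$-profile* of a pair is the set function $S\mapsto\delta(P_S,Q_S)$. We use natural logarithms and set

$$\mathrm{SKL}(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P),\qquad \mathrm H^2(P,Q)=1-\sum\sqrt{PQ}.$$

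Recall that $\mathrm H$ is a metric and that $(\ln2)\mathrm H^2\le\mathrm{JS}\le\mathrm H^2\le\mathrm{TV}$. An $f$-divergence is *smooth* if $f''(1)$ exists and is positive.

A *tree decomposition* is a tree of subsets of $V$, called bags, such that every node and edge lies in a bag and the bags containing any given node form a subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible maximum bag size, minus one. A *bramble* is a family of pairwise touching members of $\mathcal K$. A set *hits* a bramble if it intersects every member. Seymour and Thomas (1993) proved that every graph has a bramble that no set of at most $\mathrm{tw}(G)$ nodes hits.

## 4 Subadditivity of KL Divergence on MRFs

**Definition 1 (Subadditivity Constant).** The constant $\alpha_\delta=\alpha_\delta(G,\mathcal W)$ is the least $\alpha$ such that (1) holds for all pairs of MRFs on $G$. It is $\infty$ if there is no such $\alpha$.

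It helps to measure how much divergence is lost when a set $A$ of variables is hidden. The next definition records two properties of this loss.

**Definition 2 (Contents).** A *content* on $G$ is a function $m:2^V\to\mathbb R$ such that

1. $m(A)\le m(B)$ whenever $A\subseteq B$;
2. $m(A\cup B)=m(A)+m(B)$ whenever $A$ and $B$ are apart.

Its *profile* is $g(S)=m(V)-m(V\setminus S)$. These profiles form a polyhedral cone $\mathcal L(G)$. Define

$$\lambda_{\rm LP}=\min\Big\{\sum_{S\in\mathcal W}g(S):\ g\in\mathcal L(G),\ g(V)=1\Big\}.$$

**Theorem 1.** *For every graph $G$, the closure of the set of KL-profiles of pairs of MRFs on $G$ equals $\mathcal L(G)$. The same holds for SKL-profiles. Consequently, for every $\mathcal W$,*

$$\alpha_{\rm KL}=\alpha_{\rm SKL}=1/\lambda_{\rm LP},\qquad\text{where }1/0=\infty.$$

To realize a content $m$, we draw a random set $U$ with probability proportional to $e^{tm(U)}$. This law need not be Markov, but it becomes Markov once each node of $U$ records its connected component. See Appendix A.1.

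**Example 1.** On the cycle $\mathbb Z_6$, take the three windows $V\setminus\{v,v+3\}$. Every content satisfies

$$\sum_{v=0}^2m(\{v,v+3\})=m(\{0,2,4\})+m(\{1,3,5\})\le2m(V).$$

Hence $\alpha_{\rm KL}\le1$, although no window contains a node together with both its neighbors.

## 5 Local Subadditivity on MRFs

Following Ding et al. (2021), call $P,Q$ *two-sided $\epsilon$-close* if $|P/Q-1|<\epsilon$ everywhere. Let $\alpha^{\rm loc}_\delta$ be the limit, as $\epsilon\downarrow0$, of the best constant in (1) over such pairs of MRFs. In this regime, contents must come from vectors.

**Definition 3 (Vector Contents).** A *vector content* on $G$ is a family $(w_A)_{A\subseteq V}$ in a real Hilbert space such that

1. $\langle w_A,w_B\rangle=\|w_A\|^2$ whenever $A\subseteq B$;
2. $w_{A\cup B}=w_A+w_B$ whenever $A$ and $B$ are apart.

Its *profile* is

$$g(S)=\|w_V\|^2-\|w_{V\setminus S}\|^2=\|w_V-w_{V\setminus S}\|^2.$$

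Let $\mathcal S(G)$ be the set of these profiles. Define $\lambda_{\rm SDP}$ in the same way as $\lambda_{\rm LP}$, with $\mathcal S(G)$ in place of $\mathcal L(G)$.

If $A,B$ are apart, then $\langle w_A,w_B\rangle=\langle w_A,w_{A\cup B}\rangle-\|w_A\|^2=0$. It follows that $A\mapsto\|w_A\|^2$ is a content, so $\mathcal S(G)\subseteq\mathcal L(G)$. Both conditions are linear in the Gram matrix, whose entries are bounded in absolute value by $g(V)$. Thus $\mathcal S(G)$ is a closed convex cone, and $\lambda_{\rm SDP}$ is the attained value of a semidefinite program.

**Theorem 2.** *For every $G$ and $\mathcal W$:*

*(a) The closure of the set of SKL-profiles of pairs of Gaussian MRFs on $G$ equals $\mathcal S(G)$. Pairs with a common covariance already give a dense subset. In particular, the best constant in (1) for SKL on Gaussian MRFs is $1/\lambda_{\rm SDP}$.*

*(b) Every smooth $f$-divergence $\delta$ has $\alpha_\delta^{\rm loc}=1/\lambda_{\rm SDP}$.*

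The construction assigns a real variable to each connected set and stores an approximate copy of it at every node of that set. The Gram matrix serves as the precision matrix of these variables. It couples only sets that touch, so the edges of $G$ can carry all interactions. See Appendix A.2.

## 6 Subadditivity of Bounded Divergences

### 6.1 General Graphs

Call $\mathcal W$ *blind* if for every $\epsilon>0$ there are MRFs $P,Q$ on $G$ with

$$\mathrm{TV}(P,Q)\ge1-\epsilon,\qquad \mathrm{TV}(P_S,Q_S)\le\epsilon\quad\text{for all }S\in\mathcal W.$$

For a blind family, the window divergences give no nontrivial bound, linear or otherwise, in TV, $\mathrm H^2$ or JS. Inequality (1) also fails for every Wasserstein distance $\mathrm W_p$ with $p<\infty$ under one-hot encoding, since distinct points are then at distance between $\sqrt2$ and $\sqrt{2n}$.

**Theorem 3.** *Each of the following conditions implies the next.*

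1. *Some tree decomposition of $G$ has every bag contained in a window.*
2. *$\lambda_{\rm LP}>0$; equivalently, $\alpha_{\rm KL}<\infty$.*
3. *$\alpha_{\mathrm H^2}<\infty$; equivalently, $\alpha_{\rm JS}<\infty$.*
4. *$\lambda_{\rm SDP}>0$.*
5. *Every bramble of $G$ is hit by some window.*

*If condition 4 fails, then $\mathcal W$ is blind. The witnesses can also be taken to be Gaussian MRFs with a common covariance.*

The main step is $2\Rightarrow3$. A dual solution of the linear program gives a pointwise identity between log-likelihood ratios, which we exponentiate. See Appendix A.3.

Appendix B shows that $1\Rightarrow2$, $2\Rightarrow3$ and $4\Rightarrow5$ cannot be reversed. In particular, some designs are sound for JS and unsound for KL. We do not know whether $4\Rightarrow3$. When only the window size is constrained, all five conditions coincide.

**Corollary 4.** *Every graph $G$ has a family of at most $n$ windows, each of size at most $\mathrm{tw}(G)+1$, with $\alpha_{\rm KL},\alpha_{\mathrm H^2}\le1$. Every family of windows of size at most $\mathrm{tw}(G)$ is blind. The family of maximal cliques is blind if and only if $G$ is not chordal.*

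### 6.2 Ising Models on the Grid

The witnesses above use large alphabets. For images, two letters already give an exponential separation. An *Ising model* on $G$ is a distribution on $\{0,1\}^V$ proportional to $\exp(\sum_{uv\in E}J_{uv}x_ux_v+\sum_vh_vx_v)$.

**Theorem 5.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $L$. There are Ising models $P,Q$ on the $L\times L$ nearest-neighbor grid, with the same couplings $J$, such that*

$$\mathrm{TV}(P,Q)\ge1-2^{-cL}\qquad\text{and}\qquad\mathrm{TV}(P_S,Q_S)\le2^{-cL}$$

*for every square patch $S$ of side at most $(1-\gamma)L$, and for every set $S$ of at most $cL$ sites.*

The two models encode the solutions of $a\cdot z=b$ and of $a\cdot z=b+1$, with each bit $z_i$ stored along one row and one column. Every such window misses enough bits to mask the shift by one. See Appendix A.5.

## 7 GANs with MRFs

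Theorems 1 and 2 turn the soundness of a proposed set of discriminators into a finite convex program, of size exponential in $n$. The program either certifies the best constant or yields pairs that defeat every constant. As in Ding et al. (2021), the positive results assume that $Q$ respects the graph. The negative results hold even under that assumption.

On images, the shape of a window matters more than its area. The runs of $L+1$ consecutive pixels in row-major order are the bags of a tree decomposition, so they give $\alpha_{\rm JS}\le1/\ln2$. Patches of side $0.99L$ give $\alpha_{\rm JS}\ge2^{\Omega(L)}$, even for binary pixels. Moreover, one complete sample distinguishes the models of Theorem 5. A test that adaptively chooses patches and sees a fresh sample on each needs $2^{\Omega(L)}$ samples, as one sees by coupling the observations one at a time.

These models have very strong interactions, and this is unavoidable, because the bounds of Ding et al. apply when the potentials are moderate. Theorem 5 shows that a guarantee for patch discriminators must use some assumption beyond the graph.

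# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Every profile lies in $\mathcal L(G)$.** For MRFs $P,Q$, put

$$\ell_A(x)=\log\frac{P(x_A\mid x_{V\setminus A})}{Q(x_A\mid x_{V\setminus A})},\qquad\text{so that}\qquad \ell_V-\ell_{V\setminus S}=\log\frac{P_S}{Q_S}.$$

If $A,B$ are apart, then $X_A$ and $X_B$ are independent given the remaining variables, under both laws. Therefore

$$\ell_{A\cup B}(x)=\ell_A(x)+\ell_B(x)\quad\text{for every }x.\tag{2}$$

The function $m(A)=\mathbb E_P\ell_A=\mathrm{KL}(P,Q)-\mathrm{KL}(P_{V\setminus A},Q_{V\setminus A})$ is additive by (2) and monotone by data processing. Its profile is the KL-profile. An SKL-profile is a sum of two KL-profiles, so it also lies in the cone.

**Every element of $\mathcal L(G)$ is a limit of profiles.** Let $m$ be a content with profile $g$. Note that $m\ge m(\varnothing)=0$. We may assume that $G$ is connected, since $g$ is a sum over components and KL is additive over products.

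*Step 1: encode subsets of $V$.* Give node $v$ the alphabet $\{0\}\cup\{C\in\mathcal K:v\in C\}$. Impose the following constraint on each ordered pair $(u,v)$ of adjacent nodes:

$$\text{if }x_u=C\in\mathcal K,\text{ then }x_v=C\text{ when }v\in C,\text{ and }x_v=0\text{ when }v\notin C.$$

Suppose all constraints hold and $x_u=C$. By connectivity, all of $C$ is labeled $C$, and its outside neighbors are labeled $0$. Hence the legal configurations are exactly the $x^U$ for $U\subseteq V$, where $x^U$ labels each node of $U$ by its component in $G[U]$ and every other node by $0$.

For $t>1$ define

$$P(x^U)\propto t^{-|U|},\qquad Q(x^U)\propto e^{tm(U)}.$$

Each law is a product of the edge constraints and positive node weights. The label $0$ has weight $1$. A label $C$ has weight $1/t$ under $P$, and weight $e^{tm(C)/|C|}$ under $Q$, by additivity of $m$.

*Step 2: compute the divergences.* Implied constants depend only on $G$ and $m$. By monotonicity,

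$$e^{tm(A)}\le\sum_{U\subseteq A}e^{tm(U)}\le2^ne^{tm(A)}.$$

Since $x^U_S=0$ exactly when $U\subseteq V\setminus S$, we get $-\log Q_S(0)=tg(S)+O(1)$.

Under $P$ we have $U=\varnothing$ with probability $1-O(1/t)$. Every legal $x$ satisfies $0\le-\log Q_S(x_S)\le tm(V)+n\log2$, and $P_S$ has entropy at most $n\log2$. Therefore

$$\mathrm{KL}(P_S,Q_S)=tg(S)+O(1).$$

Every legal $x$ has $P(x)\ge(2t)^{-n}$, so $\mathrm{KL}(Q_S,P_S)=O(\log t)$.

*Step 3: rescale.* Add a letter $*$ at every node, and require on each edge that either both ends or neither equal $*$. This creates one new legal configuration, with $*$ everywhere. Choose its node weights so that it has probability $1-1/t$ under both laws. Every nonempty $S$ sees whether this configuration occurred, so all marginal KL divergences are divided by $t$. The KL- and SKL-profiles now tend to $g$ as $t\to\infty$.

*Step 4: restore positivity.* Fix $t$, and in both laws give each violated edge constraint weight $\eta>0$ instead of $0$. The resulting laws are MRFs. As $\eta\downarrow0$ they converge to those of Step 3. Their ratio, and hence every ratio of marginals, stays between fixed positive constants. All marginal KL divergences therefore converge.

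This proves both statements about closures. Inequality (1) is linear in the profile, and $g(V)=0$ forces $g=0$. The formula for the constants follows. ∎

### A.2 Proof of Theorem 2

**Gaussian profiles lie in $\mathcal S(G)$.** Let $P,Q$ have covariances $\Sigma_1,\Sigma_2$ and mean difference $\mu$. Put $\Delta=\Sigma_1-\Sigma_2$ and $M=\Sigma_1^{-1/2}\Delta\Sigma_2^{-1/2}$. With the subscript $S$ denoting restriction to the coordinates in $S$,

$$2\,\mathrm{SKL}(P_S,Q_S)=\mu_S^\top(\Sigma_{1,S}^{-1}+\Sigma_{2,S}^{-1})\mu_S+\operatorname{Tr}(\Sigma_{1,S}^{-1}\Delta_S\Sigma_{2,S}^{-1}\Delta_S).\tag{3}$$

Write $\mathbb R^A$ for the vectors supported on the nodes of $A$. Let $\Pi_A^i$ be the orthogonal projection onto $\Sigma_i^{-1/2}\mathbb R^A$. Using the Frobenius inner product in the last component, define

$$w_A=\tfrac1{\sqrt2}\Big(\Pi^1_A\Sigma_1^{-1/2}\mu,\ \ \Pi^2_A\Sigma_2^{-1/2}\mu,\ \ M-(I-\Pi^1_A)M(I-\Pi^2_A)\Big).$$

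This is the orthogonal projection of $w_V$ onto a subspace that grows with $A$, which gives condition 1 of Definition 3.

If $A,B$ are apart, the $(A,B)$ blocks of both precision matrices vanish. Hence $\Pi^i_{A\cup B}=\Pi^i_A+\Pi^i_B$. Also $\Pi_A^1M\Pi_B^2=\Pi_B^1M\Pi_A^2=0$, because $\Sigma_1^{-1}\Delta\Sigma_2^{-1}=\Sigma_2^{-1}-\Sigma_1^{-1}$. This gives condition 2.

Finally, $I-\Pi^i_{V\setminus S}$ projects onto $\Sigma_i^{1/2}\mathbb R^S$. Thus $2\|w_V-w_{V\setminus S}\|^2$ equals the right side of (3).

**Mean shifts are dense in $\mathcal S(G)$.** Fix a vector content $w$ with profile $g$, and fix $\eta>0$. Place a real coordinate $y_{C,v}$ at node $v$ for every $C\in\mathcal K$ containing $v$. Independent dummy coordinates can be added to equalize dimensions.

For each ordered pair $(C,D)$ of touching members of $\mathcal K$, including $C=D$, choose nodes $u(C,D)\in C$ and $v(C,D)\in D$ that are equal or adjacent. Define the quadratic forms

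$$\Phi_0(y)=\sum_{(C,D)\text{ touching}}\big(\langle w_C,w_D\rangle+\eta\mathbf 1_{C=D}\big)\,y_{C,u(C,D)}\,y_{D,v(C,D)},$$

$$\Psi(y)=\sum_{C\in\mathcal K}\ \sum_{uv\in E(G[C])}(y_{C,u}-y_{C,v})^2,\qquad\Phi_T=\Phi_0+T\Psi.$$

They couple only coordinates at equal or adjacent nodes. The kernel of $\Psi$ consists of the vectors of the form $y_{C,v}=z_C$. Sets that are apart have orthogonal vectors, so on this kernel

$$\Phi_0(y)=\Big\|\sum_Cz_Cw_C\Big\|^2+\eta\sum_Cz_C^2.\tag{4}$$

It follows that $\Phi_T$ is positive definite for all $T$ at least some $T_0$. Otherwise, unit vectors $y_T$ with $\Phi_T(y_T)\le0$ would have a limit point in $\ker\Psi$ with $\Phi_0\le0$, contradicting (4).

Let $\mu\in\ker\Psi$ have $z_C=1$ when $C$ is a component of $G$, and $z_C=0$ otherwise. For this vector, $\sum_Cz_Cw_C=w_V$. Take the Gaussian MRFs $Q\propto e^{-\Phi_T(y)/2}$ and $P\propto e^{-\Phi_T(y-\mu)/2}$. By (3) and the Schur complement formula,

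$$\mathrm{SKL}(P_S,Q_S)=\min\{\Phi_T(y):y_S=\mu_S\}.\tag{5}$$

A minimizer satisfies $\Phi_{T_0}(y)+(T-T_0)\Psi(y)\le\Phi_0(\mu)$. So the minimizers stay bounded as $T\to\infty$, and their limit points lie in $\ker\Psi$. We have $\Phi_T\ge\Phi_0$, with equality on $\ker\Psi$. Hence (5) converges to the minimum of (4) subject to $y_S=\mu_S$.

This constraint fixes $z_C$ when $C$ meets $S$ and leaves it free otherwise. As $\eta\downarrow0$, the minimum therefore decreases to the squared distance from $w_V$ to

$$\operatorname{span}\{w_C:C\in\mathcal K,\ C\subseteq V\setminus S\}.$$

This span contains $w_{V\setminus S}$ by condition 2. It is orthogonal to $w_V-w_{V\setminus S}$ by condition 1. The squared distance is thus $g(S)$, for every $S$ simultaneously. This proves (a).

**Part (b): the upper bound on $\alpha^{\rm loc}_\delta$.** Marginals of two-sided $\epsilon$-close distributions are two-sided $\epsilon$-close. By Taylor's theorem, a smooth $f$-divergence equals $(f''(1)/2+o(1))\chi^2$ uniformly over such pairs as $\epsilon\downarrow0$. So $\alpha^{\rm loc}_\delta$ is the same for all smooth $\delta$, and we may use $\chi^2$.

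Let $\epsilon\le1/2$, $r=P/Q$ and $\ell=\log r$. In $L^2(Q)$, set

$$w_A=\ell-\mathbb E_Q[\ell\mid X_{V\setminus A}].$$

These are projections of $\ell$ onto subspaces that grow with $A$, so condition 1 holds.

If $A,B$ are apart, no clique meets both. Thus $\ell=\ell'+\ell''$, where $\ell'$ does not depend on $x_B$ and $\ell''$ does not depend on $x_A$. Then $\mathbb E_Q[\ell'\mid X_{V\setminus B}]=\ell'$, and conditional independence gives $\mathbb E_Q[\ell'\mid X_{V\setminus A}]=\mathbb E_Q[\ell'\mid X_{V\setminus(A\cup B)}]$. The symmetric statements hold for $\ell''$, and condition 2 follows.

The profile $g$ of $w$ and the $\chi^2$-profile satisfy

$$\sqrt{g(S)}=\big\|\mathbb E_Q[\ell-\mathbb E_Q\ell\mid X_S]\big\|,\qquad\sqrt{\chi^2(P_S,Q_S)}=\big\|\mathbb E_Q[r-1\mid X_S]\big\|.$$

We have $|\ell-(r-1)|\le(r-1)^2\le\epsilon|r-1|$. Centering and conditional expectation are contractions, so the two displayed quantities differ by at most $\epsilon\sqrt{\chi^2(P,Q)}$. Since $\sum_{S\in\mathcal W}g(S)\ge\lambda_{\rm SDP}\,g(V)$,

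$$\Big(\sum_{S\in\mathcal W}\chi^2(P_S,Q_S)\Big)^{1/2}\ge\Big((1-\epsilon)\sqrt{\lambda_{\rm SDP}}-\epsilon\sqrt{|\mathcal W|}\Big)\sqrt{\chi^2(P,Q)}.$$

Letting $\epsilon\downarrow0$ gives $\alpha^{\rm loc}_\delta\le1/\lambda_{\rm SDP}$.

**Discretization.** Given a Gaussian MRF, cut the interval $[-R,R]$ into equal pieces in each coordinate. Give each resulting cell mass proportional to the density at its center. This defines an MRF with finite alphabets. For a pair discretized in the same way, spreading the mass uniformly over each cell changes no $f$-divergence between marginals. As the mesh shrinks, the spread law converges in TV to the Gaussian conditioned on the box.

**Part (b): the lower bound.** By (a), choose Gaussian MRFs $\mathcal N(\mu,\Sigma)$ and $\mathcal N(0,\Sigma)$ whose SKL-profile $\tilde g$ has $\sum_{S\in\mathcal W}\tilde g(S)/\tilde g(V)$ arbitrarily close to $\lambda_{\rm SDP}$. Replace $\mu$ by $s\mu$, with $s\downarrow0$. The $\mathrm H^2$-profile is then $1-e^{-s^2\tilde g(S)/8}$.

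Discretize with $R=s^{-1/2}$. The mass outside the box is $e^{-\Omega(1/s)}$, so a fine enough mesh moves each law by at most $s^4$ in TV, and hence by at most $s^2$ in $\mathrm H$. The discrete pair therefore has $\mathrm H^2$-profile $s^2\tilde g(S)/8+O(s^3)$. Its log-likelihood ratio is $O(sR)=O(\sqrt s)$ everywhere, so it is two-sided $\epsilon$-close for small $s$. Thus $\alpha^{\rm loc}_{\mathrm H^2}\ge1/\lambda_{\rm SDP}$. ∎

### A.3 Proof of Theorem 3

**$1\Rightarrow2$.** After removing bags contained in other bags, at most $n$ remain. Root the tree, and list the bags $B_1,B_2,\dots$ with parents before children. Put $D_j=B_j\cap\bigcup_{i<j}B_i$. The set $D_j$ separates $B_j\setminus D_j$ from the other nodes of earlier bags. So every MRF on $G$ factorizes as $\prod_jP(x_{B_j\setminus D_j}\mid x_{D_j})$.

Any two laws with this factorization satisfy

$$\delta(P,Q)\le\sum_j\delta(P_{B_j},Q_{B_j})\qquad\text{for }\delta\in\{\mathrm{KL},\mathrm H^2\}.\tag{6}$$

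For KL this follows from the chain rule. For $\mathrm H^2$ it is Theorem 2.1 of Daskalakis and Pan (2017). Data processing now gives $\alpha_{\rm KL}\le n$.

**$2\Rightarrow3$.** Let $\alpha=1/\lambda_{\rm LP}$. The linear functional $\alpha\sum_{S\in\mathcal W}(m(V)-m(V\setminus S))-m(V)$ is nonnegative on contents. By Farkas' lemma there are numbers $b_{AB}\ge0$ such that

$$\alpha\sum_{S\in\mathcal W}\big(m(V)-m(V\setminus S)\big)=m(V)+\sum_{A\subseteq B}b_{AB}\big(m(B)-m(A)\big)$$

for every $m$ that is additive on sets that are apart, whether or not it is monotone. By (2), we may take $m(A)=\ell_A(x)$ for each fixed $x$. This gives the pointwise identity

$$\alpha\sum_{S\in\mathcal W}\log\frac{P_S}{Q_S}=\ell_V+\sum_{A\subseteq B}b_{AB}(\ell_B-\ell_A).\tag{7}$$

The difference $\ell_B-\ell_A$ is the log-ratio of the conditional laws of $X_{B\setminus A}$ given $X_{V\setminus B}$. Hence $\mathbb E_Pe^{-(\ell_B-\ell_A)}=1$. Also $\mathbb E_Pe^{-\ell_V/2}=1-\mathrm H^2(P,Q)$.

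Set

$$\tau=\frac1{\max\{2+\sum b_{AB},\ 2\alpha|\mathcal W|\}},\qquad a=2\tau\alpha\le\frac1{|\mathcal W|},\qquad u_S=\sqrt{Q_S/P_S}.$$

Multiply (7) by $-\tau$ and exponentiate. The weights $2\tau$ and $\tau b_{AB}$ sum to at most one, so Hölder's inequality gives

$$\mathbb E_P\prod_{S\in\mathcal W}u_S^a\le(1-\mathrm H^2(P,Q))^{2\tau}\le1-2\tau\mathrm H^2(P,Q).\tag{8}$$

On the other hand,

$$\prod_Su_S^a\ge1+a\sum_S(u_S-1)-6\sum_S(u_S-1)^2.\tag{9}$$

To see this, let $z=\max_S|u_S-1|$. If $z\le1/2$, use $e^y\ge1+y$ and $\log u\ge(u-1)-(u-1)^2$. If $z>1/2$, the right side is at most $1+z-6z^2<0$.

Now $\mathbb E_P(u_S-1)=-\mathrm H^2(P_S,Q_S)$ and $\mathbb E_P(u_S-1)^2=2\mathrm H^2(P_S,Q_S)$. Combining (8) and (9) gives $\alpha_{\mathrm H^2}\le13/(2\tau)$, where $\tau$ depends only on $G$ and $\mathcal W$. The equivalence with JS follows from the inequalities in Section 3.

**$3\Rightarrow4$.** By Theorem 2(b), $1/\lambda_{\rm SDP}=\alpha^{\rm loc}_{\mathrm H^2}\le\alpha_{\mathrm H^2}$.

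**$4\Rightarrow5$.** Suppose some bramble is hit by no window. Put $w_A=1\in\mathbb R$ if $A$ contains a member of the bramble, and $w_A=0$ otherwise. Condition 1 of Definition 3 is clear. If $A,B$ are apart, a connected subset of $A\cup B$ lies in one of them. They cannot both contain members, since members touch. So condition 2 holds. The profile has $g(V)=1$ and vanishes on $\mathcal W$, so $\lambda_{\rm SDP}=0$.

**Blindness.** If $\lambda_{\rm SDP}=0$, the cone $\mathcal S(G)$ contains profiles that vanish on $\mathcal W$ and have $g(V)$ arbitrarily large. Approximate them by Gaussian pairs with a common covariance, using Theorem 2(a). For such pairs $\mathrm{TV}\ge\mathrm H^2=1-e^{-\mathrm{SKL}/8}$, so the joint TV tends to one. The window TVs tend to zero by Pinsker's inequality. The discretization in Appendix A.2, with a large box and a fine mesh, gives witnesses on finite alphabets. ∎

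### A.4 Proof of Corollary 4

The first claim is (6) for an optimal tree decomposition. The second follows from the Seymour-Thomas bramble and Theorem 3.

The maximal cliques of a chordal graph are the bags of a tree decomposition, so by (6) they are not blind. A non-chordal graph has an induced cycle of length at least four. Partition this cycle into three nonempty arcs. They form a bramble, and no clique hits it, because a clique contains at most two nodes of the cycle. Theorem 3 applies. ∎

### A.5 Proof of Theorem 5

We first find two subset sum equations whose solutions have nearly equal marginals.

**Lemma 6.** *Fix $\rho\in(0,1)$ and let $N$ be large. Let $\mathcal T$ be a nonempty family of at most $2^{\rho N/8}$ subsets of $[N]$, each of size at least $\rho N$. Then there are $a\in\mathbb Z^N$ and $b\in\mathbb Z$ such that the sets*

$$Z_j=\{z\in\{0,1\}^N:a\cdot z=b+j\},\qquad j=0,1,$$

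*are nonempty and have the following property. For every $T\in\mathcal T$, their uniform distributions have marginals on $[N]\setminus T$ within $2^{-\rho N/8}$ in TV.*

*Proof.* Draw the $a_i$ independently and uniformly from $[M]$, where $M=\lceil2^{\rho N/3}\rceil$. For fixed $a$, let $\nu_T$ be the mass function of $\sum_{i\in T}a_iz_i$ with $z$ uniform. Write $\nabla\nu(s)=\nu(s+1)-\nu(s)$. Then

$$\|\nabla\nu_T\|_2^2=2q(0)-q(1)-q(-1),\tag{10}$$

where $q$ is the mass function of $\sum_{i\in T}a_i(z_i-z_i')$ for independent uniform $z,z'$.

Average (10) over $a$, conditioning on $z,z'$. Suppose they differ in at least three places of $T$. The law of the sum is then a convolution with at least three factors that are uniform on integer intervals of length $M$. Each such factor $u$ has $\|\nabla u\|_1=2/M$ and $\|u\|_\infty=1/M$. So the second differences of the convolution are at most $4/M^3$ in absolute value.

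The remaining pairs $z,z'$ have total probability at most $N^22^{-\rho N}$, and each contributes at most $2$. Thus

$$\mathbb E_a\|\nabla\nu_T\|_2^2\le(4+2N^2)2^{-\rho N}.$$

The support of $\nabla\nu_T$ has at most $NM+2$ points. By Cauchy-Schwarz, $\mathbb E_a\|\nabla\nu_T\|_1=O(N^{3/2}2^{-\rho N/3})$. For large $N$, we can therefore fix $a$ with

$$\sum_{T\in\mathcal T}\|\nabla\nu_T\|_1\le\eta:=2^{-\rho N/8}.$$

Let $p_b$ be the uniform probability measure on $\{0,1\}^N$ restricted to $\{a\cdot z=b\}$, without renormalizing. Let $p_{b,T}$ be its marginal on $[N]\setminus T$. Then

$$\sum_b\|p_{b+1,T}-p_{b,T}\|_1=\|\nabla\nu_T\|_1,\qquad\sum_b\|p_b\|_1=1.$$

So some $b$ with $p_b\ne0$ satisfies $\sum_T\|p_{b+1,T}-p_{b,T}\|_1\le\eta\|p_b\|_1$. Since $\eta<1$, also $p_{b+1}\ne0$. Finally, the normalizations of two nonzero measures $p,p'$ are within $\|p-p'\|_1/\|p\|_1$ in TV. ∎

Next we store the bits on the grid. An *Ising energy* is a polynomial of degree at most two in the sites, whose quadratic terms lie on grid edges. For even $N$, let $\pi$ be the involution of $\{0,\dots,N\}$ that fixes each even $i$ and sends each odd $i$ to $N-i$.

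**Lemma 7.** *There is an absolute constant $K$ such that the following holds whenever $N\ge2$ is even and $K(N+3)\le L$. There are an injection $\xi:\{0,1\}^N\to\{0,1\}^{L\times L}$ and an Ising energy $F\ge0$, whose zero set is the image of $\xi$, such that:*

1. *Each $z_i$, and each $z_i\oplus z_j$, is a coordinate of $\xi(z)$.*
2. *The coordinate at site $(r,s)$ depends on $z_i$ only if $|r-Ki|\le4K$ or $|s-K\pi(i)|\le4K$.*

*Proof.* We first work on an auxiliary plane graph. Put a bit $\sigma_{ij}$ at each point of $\{0,\dots,N\}^2$. At the center of each unit square put a bit $e$, and require

$$e=\sigma_{ij}\oplus\sigma_{i,j+1},\qquad e=\sigma_{i+1,j}\oplus\sigma_{i+1,j+1}.$$

Enforce each requirement $e=p\oplus q$ by the term $(p+q+e-2k)^2$, where $k$ is a new bit drawn inside the triangle $p,q,e$. This term vanishes exactly when $e=p\oplus q$ and $k=p\vee q$. Let $F_0$ be the sum of these terms and $\sum_i\sigma_{i,\pi(i)}$. Its interaction graph is drawn without crossings.

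The requirements say that $\sigma_{ij}=z_i\oplus y_j$, for unique bits $z_i,y_j$ with $z_0=0$. The last sum forces $y_j=z_{\pi(j)}$. So the zeros of $F_0$ correspond bijectively to $z\in\{0,1\}^N$, with

$$\sigma_{ij}=z_i\oplus z_{\pi(j)}.$$

Every other bit is determined by the corners of its square. Both $z_i=\sigma_{i0}$ and $z_i\oplus z_j=\sigma_{i,\pi(j)}$ appear among the bits.

The drawing is part of one fixed doubly periodic plane graph. Translate it by $(2,2)$ and magnify it by a large constant $K$. Its nodes can then be replaced by disjoint blocks of grid sites, and its edges by disjoint grid paths that follow the drawn segments. Split each path between its two ends. Each bit is now represented by a connected set of sites within distance $K$ of its magnified position, and interacting bits have adjacent sets.

Transfer each term of $F_0$ to a corresponding site or grid edge. Add a penalty $(x_u-x_v)^2$ for each grid edge inside a representing set, and a penalty $x_v$ for each unused site. Give the penalties a common weight larger than the maximum absolute value of the transferred polynomial. The resulting $F$ is positive if any penalty is nonzero, and agrees with $F_0$ otherwise. Its zeros define $\xi$, which has both stated properties. ∎

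*Proof of Theorem 5.* Let $N$ be the largest even integer with $K(N+3)\le L$, and apply Lemma 7. Call $i\in[N]$ *hidden from $S$* if no site of $S$ satisfies either inequality in property 2. Then $\xi(z)_S$ is a function of the bits that are not hidden.

*Patches.* A patch of side at most $(1-\gamma)L$ misses either the first or the last $\lfloor\gamma L/2\rfloor$ rows. The same holds for columns. Put $h=\lfloor\gamma N/4\rfloor$. For large $L$, the following indices are hidden in the four cases.

| Rows missed | Columns missed | Hidden indices |
|---|---|---|
| first | first | even $i\in[1,h]$ |
| first | last | odd $i\in[1,h]$ |
| last | last | even $i\in[N-h,N]$ |
| last | first | odd $i\in[N-h,N]$ |

Each of these four sets has size at least $\rho N$, where $\rho=\gamma/10$.

*Small sets.* Choose $\kappa\in(0,1/2)$ so that, for large $N$, at most $2^{\rho N/9}$ subsets of $[N]$ have size at most $\kappa N$. One site prevents at most $18$ indices from being hidden. So at least $(1-\kappa)N$ indices are hidden from any set of at most $\kappa N/18$ sites.

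Let $\mathcal T$ consist of the four sets in the table and all subsets of $[N]$ of size at least $(1-\kappa)N$. Lemma 6 applies and gives $Z_0,Z_1$. The uniform distributions on $\xi(Z_0)$ and $\xi(Z_1)$ have disjoint supports. By data processing, their marginals on every window in the theorem are within $2^{-\rho N/8}$ in TV.

*Ising models.* We have $z_i^2=z_i$ and $2z_iz_k=z_i+z_k-(z_i\oplus z_k)$. By property 1 of Lemma 7, there are therefore affine functions $A_0,A_1$ of the grid sites with

$$A_j(\xi(z))=(a\cdot z-b-j)^2.$$

For large $W$, the minimizers of $WF+A_j$ are exactly the points of $\xi(Z_j)$, for both values of $j$. Set

$$P\propto e^{-\beta(WF+A_0)},\qquad Q\propto e^{-\beta(WF+A_1)}.$$

These Ising models have the same couplings. As $\beta\to\infty$, they converge to the uniform distributions on $\xi(Z_0)$ and $\xi(Z_1)$. Since $N=\Theta(L)$, the theorem follows for small enough $c=c(\gamma)$ and large enough $\beta$. ∎

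## B Counter-Examples to the Converse Implications in Theorem 3

**Counter-Example 1 (2 does not imply 1).** Take Example 1. In a tree decomposition with no bag contained in another, a leaf bag (or the only bag) has a node that lies in no other bag. That bag contains the node and both its neighbors. No window contains three consecutive nodes.

**Counter-Example 2 (3 does not imply 2).** Let $V=\mathbb Z_8$, and join nodes that differ by $\pm1$ or $\pm2$. Take the four windows $V\setminus\{v,v+4\}$. The independence number of $G[A]$ is a content. It equals $2$ both on $V$ and on each $\{v,v+4\}$, so $\lambda_{\rm LP}=0$.

Now let $\epsilon=\max_{S\in\mathcal W}\mathrm H(P_S,Q_S)$. Let $R_A^P$ and $R_A^Q$ be the Markov kernels that resample $X_A$ from its conditional law under $P$ and $Q$. They act on distributions from the right. If $A,B$ are apart, kernels on $A$ commute with kernels on $B$, and $R^Q_{A\cup B}=R_A^QR_B^Q$.

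Suppose in addition that $A\cup B$ contains some $\{v,v+4\}$. Then $\mathrm H(PR_A^QR_B^Q,Q)\le\epsilon$. Apply $R_B^P$ to both laws. Since $R_B^QR_B^P=R_B^P$ and $PR_B^P=P$, data processing gives

$$\mathrm H(PR_A^Q,\ QR_B^P)\le\epsilon.$$

Use this for the four pairs

$$(A,B)=(\{v\},\{v+4\}),\ (\{v,v+1\},\{v+4\}),\ (\{v,v+1\},\{v+5\}),\ (\{v+1\},\{v+5\}).$$

We get $\mathrm H(PR_v^Q,PR_{v+1}^Q)\le4\epsilon$, and hence $\mathrm H(PR_0^Q,PR_4^Q)\le16\epsilon$. Applying $R_0^P$, respectively $R_4^Q$, to this last pair gives

$$\mathrm H(P,\ PR_4^Q)\le16\epsilon,\qquad\mathrm H(PR_0^QR_4^Q,\ PR_4^Q)\le16\epsilon.$$

Together with $\mathrm H(PR_0^QR_4^Q,Q)\le\epsilon$, these give $\mathrm H(P,Q)\le33\epsilon$. Thus $\alpha_{\mathrm H^2}\le33^2$, while $\alpha_{\rm KL}=\infty$.

**Counter-Example 3 (5 does not imply 4).** Kochen and Specker (1967) constructed a finite set $V$ of lines through the origin of $\mathbb R^3$ with the following property: every subset of $V$ that meets all orthogonal triples in $V$ contains two orthogonal lines. Join distinct lines when they are not orthogonal, and take as windows the complements of the orthogonal triples.

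Let $w_A$ be the projection of a fixed unit vector onto the span of $A$. This is a vector content, with $g(V)=1$ and $g(S)=0$ on every window. So $\lambda_{\rm SDP}=0$.

Suppose a bramble were hit by no window. Each orthogonal triple would then contain a member of it, and that member would be a single line, because members are connected. These lines touch pairwise, so no two are orthogonal. This contradicts the property above, so condition 5 holds.
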